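# Spurious states and timescales in overfitted reversible hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models (HMMs) are widely used to extract metastable states and relaxation timescales from coarsely observed molecular trajectories. However, the number of hidden states has to be guessed. Here we study what maximum likelihood does with states that are not needed. The data are a trajectory of length $N\to\infty$ from a stationary reversible $m$-state HMM with positive, full-rank parameters, observed on more than $m$ clusters. The fit is the global likelihood maximum among stationary reversible $k$-state HMMs whose output probabilities are bounded below. We prove that for every $k>m$ and every $\beta<1/2$, with probability tending to one, the fit contains a state of population below $N^{-\beta}$ or an arbitrarily slow relaxation process. If such rare states are forbidden, there is a sharp threshold at twice the true number of states. For $m\le k<2m$, the slowest fitted timescale and the likelihood ratio stay bounded. For $k\ge 2m$, both diverge. No lower bound on the fitted transition probabilities is imposed. In all these cases the true timescales survive among the fitted ones.

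---

The slow kinetics of a molecule is usually observed through a projection, such as a clustering of simulated structures or a single experimental coordinate. The projected dynamics is not Markovian. Noé, Wu, Prinz and Plattner [10] showed that, for an idealized system with $m$ metastable states, it is an HMM with $m$ hidden states. They proposed to fit a reversible HMM by maximum likelihood and to read the metastable states and timescales from its hidden transition matrix.

However, $m$ is unknown. Ref. [10] reports that a surplus hidden state can spoil the slowest timescale and asks how this happens. It suggests that a noisy extra eigenvector disturbs the others.

The statistical literature gives partial answers. Gassiat and Keribin [2] proved that the likelihood ratio for one against two hidden states diverges. Kasahara and Shimotsu [8] obtained limit laws for $m$ against $m+1$ regimes, with transition probabilities kept away from 0 and 1. That restriction excludes rare states and slow processes from the outset. Bayesian overfitting is studied in Ref. [3], and rates of latent-state recovery for overfitted models in Ref. [11]. For linear time series, Hannan [6] and Veres [12] showed that the surplus roots of an overfitted ARMA model drift to the unit circle. To our knowledge, no earlier work determines when an overfitted HMM produces a slow process.

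Here we answer that question for every $m$, for full-rank reversible HMM data and fits whose populations are kept above $N^{-\beta}$, $\beta<1/2$. A diverging timescale appears exactly when $k\ge 2m$, that is, when there is room for a second copy of the whole system. Without the population constraint, every $k>m$ produces a rare state or a slow process. The precise assumptions are in Sec. I. The main new step shows that every way in which the likelihood can cease to be regular at bounded timescale requires a population that is no larger, in order of magnitude, than the error of the fit.

## I. Hidden Markov models with surplus states

An HMM with $k$ hidden states on the clusters $1,\dots,n$ is a triple $\theta=(\pi,T,\chi)$. The hidden chain $H_t$ has initial distribution $\pi$ and transition matrix $T$. Hidden state $i$ emits cluster $y$ with probability $\chi_{iy}$. We write $P_\theta(w)$ for the probability of a word $w=y_1\cdots y_r$ of length $|w|=r$, and $P_{\theta,i}(w)$ for this probability when $H_1=i$.

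Fix $\underline\chi>0$. The model class is the compact set

$$\Theta_k=\{\theta:\ \pi_iT_{ij}=\pi_jT_{ji},\ \ \chi_{iy}\ge\underline\chi\ \text{ for all } i,j,y\}.$$

Order the eigenvalues of $T$ as $1=\lambda_1\ge|\lambda_2|\ge\cdots$. As in Ref. [10], the implied timescales, in units of the lag time, are

$$t_j(\theta)=-1/\ln|\lambda_j|\in[0,\infty].$$

We write $\pi_{\min}(\theta)$ for the smallest hidden population.

**Assumption on the data.** The trajectory $Y=Y_1\cdots Y_N$ has the law $P_*$ of a model $(\pi^*,T^*,\chi^*)\in\Theta_m$, with $n>m$. The matrix $T^*$ is nonsingular and has positive entries. The rows of $\chi^*$ are linearly independent, and its smallest entry satisfies $\chi^*_{\min}>\underline\chi$.

The conditions on $T^*$ hold whenever it is the exponential of an irreducible reversible rate matrix. The log-likelihood ratio is

$$\ell_N(\theta)=\ln\frac{P_\theta(Y)}{P_*(Y)}.$$

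A model with fewer than $k$ states can be placed in $\Theta_k$ by *cloning*: split its most populated state into equally likely, identical copies. This preserves the law of the observations and adds only zero eigenvalues. The clones have population at least $k^{-2}$.

We consider two estimators.

- The **free estimator** $\hat\theta$ is any maximizer of $\ell_N$ on $\Theta_k$ with positive populations. One exists, because states of population zero can be deleted and replaced by clones.
- The **floored estimator** $\hat\theta^\delta$ is any maximizer on $\{\theta\in\Theta_k:\pi_{\min}\ge\delta_N\}$. For some $0<\beta<1/2$ and all large $N$, the floor must satisfy
$$N^{-\beta}\le\delta_N\le\min(k^{-2},\pi^*_{\min}/2).$$

All limits are taken as $N\to\infty$, with $k$, $\underline\chi$ and the true model fixed. "With high probability" (w.h.p.) means with $P_*$-probability tending to one.

## II. Estimating kinetics with too many hidden states

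### A. The free estimator

Surplus states could harmlessly be spent on near-clones of true states. Maximum likelihood does not settle for that.

**Theorem 1.** *Under the assumptions of Sec. I, let $k>m$ and $0<\beta<1/2$. Then $\ell_N(\hat\theta)\to\infty$ in probability, and:*

*(a) For every $R<\infty$, w.h.p. $\pi_{\min}(\hat\theta)<N^{-\beta}$ or $t_2(\hat\theta)>R$.*

*(b) If $k<2m$, then w.h.p. $\pi_{\min}(\hat\theta)<N^{-\beta}$.*

### B. The threshold at $2m$ states

The natural remedy is to forbid rare states. Whether this keeps the timescales bounded depends only on $k$ and $m$.

**Theorem 2.** *Under the assumptions of Sec. I, the floored estimator behaves as follows.*

*(a) If $m\le k<2m$, there is a constant $R<\infty$ such that w.h.p. $t_2(\hat\theta^\delta)\le R$. Moreover $\ell_N(\hat\theta^\delta)=O_P(1)$, and $P_{\hat\theta^\delta}(w)-P_*(w)=O_P(N^{-1/2})$ for every word $w$.*

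*(b) If $k\ge2m$, then $t_2(\hat\theta^\delta)\to\infty$ and $\ell_N(\hat\theta^\delta)\to\infty$ in probability.*

In case (b), the estimate of the slowest timescale becomes arbitrarily wrong as data accumulate, although the model class contains the truth.

The exponent $1/2$ is sharp for the likelihood bound in (a). With a floor $o(N^{-1/2})$, the likelihood ratio diverges for every $k>m$ (Proposition 5).

### C. The true timescales survive

**Theorem 3.** *Under the assumptions of Sec. I, let $k\ge m$.*

*(a) For either estimator, one can select $m$ fitted eigenvalues that converge in probability to those of $T^*$, with multiplicities.*

*(b) For the free estimator with $k>m$, the selection can be made so that some remaining eigenvalue has modulus at least $\chi^*_{\min}-o_P(1)$.*

*(c) For the floored estimator with $k=2m$, the timescales $(t_2,\dots,t_{2m})$ converge in probability to*
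$$(\infty,\ t_2^*,t_2^*,\ \dots,\ t_m^*,t_m^*).$$

Thus overfitting leaves no asymptotic bias in the true eigenvalues. It adds false ones, which can take their place in the ranking.

## III. Quantitative analysis

### A. Classification of models

A closed communicating class of $T$ is **faithful** if the stationary HMM on that class has law $P_*$. A model is **duplicated** if it has two faithful classes, or a faithful class that is periodic.

*Duplicated models have at least $2m$ states.* Indeed, the matrix of pair probabilities $P_*(yy')$ has rank $m$ and factors through $H_1$. So a faithful class has at least $m$ states. If the class has period $p$, then $P_*$ is the average of the $p$ laws obtained by conditioning $H_1$ on a cyclic subclass. These laws are invariant under the $p$-step shift, for which $P_*$ is ergodic. Hence they all equal $P_*$, and each subclass has at least $m$ states.

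For a set $J$ of hidden states, put

$$Q^J_\theta(w)=\sum_{i\in J}P_{\theta,i}\big(w,\ H_1,\dots,H_{|w|}\in J\big).$$

This quantity is submultiplicative in $w$.

If $t_2(\theta)<\infty$, there is a single closed class $G$, and it is aperiodic. We call such a model **tame** if $G$ is faithful and, for some $C$ and $\rho<1$,

$$Q_\theta^{G^c}(w)\le C\rho^{|w|}P_*(w)\quad\text{for all }w.\tag{1}$$

In a tame model, no sequence of observations can make a long stay in the transient states plausible.

The functions $D_w(\theta)=P_\theta(w)-P_*(w)$ are polynomials in $\theta$. By Hilbert's basis theorem, there is a finite set of words $\mathcal V$ such that the $D_v$, $v\in\mathcal V$, generate the ideal of all $D_w$, for each number of states up to $k$. Define

$$\Delta(\theta)=\max_{v\in\mathcal V}|D_v(\theta)|,\qquad\text{so that}\qquad|D_w|\le C_w\Delta\ \text{ on }\Theta_k.\tag{2}$$

### B. Behavior of the likelihood

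The following propositions are proved in Appendices A and B, respectively.

**Proposition 4.** *Fix $0<\beta<1/2$. Every $\theta^\circ\in\Theta_k$ that is not duplicated has a neighborhood $V$ in $\Theta_k$ with the following property.*

*(a) If $\theta^\circ$ has no faithful class, then w.h.p. $\ell_N<0$ on $V$.*

*(b) If $\theta^\circ$ is tame, there are $c>0$ and random variables $\zeta_N=O_P(1)$ such that, for large $N$,*
$$\ell_N(\theta)\le\zeta_N\sqrt N\,\Delta(\theta)-cN\Delta(\theta)^2\quad\text{on }V.$$

*(c) If $\theta^\circ$ has a faithful class and $t_2(\theta^\circ)<\infty$, but is not tame, then w.h.p. $\ell_N<0$ on $V\cap\{\pi_{\min}\ge N^{-\beta}\}$.*

*(d) If $\theta^\circ$ has a faithful class and $t_2(\theta^\circ)=\infty$, then the following holds w.h.p. Every $\theta\in V$ with $\pi_{\min}\ge N^{-\beta}$ either has $\ell_N(\theta)<0$, or has strictly smaller likelihood than some model in $\Theta_{k'}$, $k'<k$, whose $\pi_{\min}$ is no smaller.*

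**Proposition 5.** *(a) If $k\ge2m$, the maximum of $\ell_N$ on $\{\pi_{\min}\ge\min(k^{-2},\pi^*_{\min}/2)\}$ tends to infinity in probability.*

*(b) If $k>m$, there is $R_0<\infty$ such that the same holds on $\{t_2\le R_0,\ \pi_{\min}\ge\delta_N'\}$, for every sequence $\delta_N'=o(N^{-1/2})$.*

### C. Derivation of the theorems

Cover the compact set $\{t_2\le R\}$ by finitely many neighborhoods of types (a)–(c). The bound in (b) is at most $\zeta_N^2/4c$. Therefore, for every $R<\infty$,

$$\sup\{\ell_N(\theta):\ t_2(\theta)\le R,\ \pi_{\min}(\theta)\ge N^{-\beta}\}\le O_P(1).\tag{3}$$

*Proof of Theorem 2.* Part (b) follows from (3) and Proposition 5(a).

For any $k\ge m$, cloning shows that $\ell_N(\hat\theta^\delta)\ge0$. It also shows that no smaller model obeying the floor has larger likelihood than $\hat\theta^\delta$. So w.h.p. $\hat\theta^\delta$ avoids any given neighborhood of type (a), (c) or (d).

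If $k<2m$, no model is duplicated. The compact set $\{t_2=\infty\}$ is then covered by finitely many open neighborhoods of types (a) and (d). On the compact complement, $t_2$ has a finite maximum $R$, and a further finite cover applies. Thus w.h.p. $t_2(\hat\theta^\delta)\le R$, and $\hat\theta^\delta$ lies in one of finitely many neighborhoods of type (b). There, $\ell_N\ge0$ implies $\ell_N=O_P(1)$ and $\Delta=O_P(N^{-1/2})$. Now use (2). ∎

*Proof of Theorem 1.* Proposition 5(b) gives $\ell_N(\hat\theta)\to\infty$. Part (a) follows from (3). Part (b) follows from Theorem 2(a) with $\delta_N=N^{-\beta}$. ∎

*Proof of Theorem 3.* Suppose every point outside a set $\mathcal A$ has a neighborhood that an estimator avoids w.h.p. By compactness, the distance from the estimator to $\mathcal A$ then tends to zero in probability. Spectra are uniformly continuous on $\Theta_k$, so it suffices to check each claim on a suitable $\mathcal A$.

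(a) Take the models with a faithful class $G$. The two-time correlations on $G$ equal the true ones, and $\chi^*$ has full rank. Hence $(T^*)^j=AT_G^jB$ for all $j\ge1$, with fixed matrices $A,B$. Let $\mu$ be an eigenvalue of $T^*$, so $\mu\ne0$. Choose a polynomial without constant term that yields the spectral projector at $\mu$ for both $T^*$ and $T_G$. Comparing ranks shows that $\mu$ has at least the same multiplicity in $T_G$ as in $T^*$.

(b) Since $\ell_N(\hat\theta)\to\infty$, we may remove the tame models from $\mathcal A$. If $t_2=\infty$, there is an additional eigenvalue of modulus one. Otherwise (1) fails. Since $P_*(w)\ge(\chi^*_{\min})^{|w|}$, the transient block of $T$ then has spectral radius at least $\chi^*_{\min}$.

(c) By Theorem 2(b) and Proposition 4(a,d), we may take the duplicated models. For $k=2m$, these consist of two closed classes, or two cyclic subclasses, of $m$ states each. Apply the argument of (a) to every second observation. It shows that $T^2$ has the spectrum of $(T^*)^2$ on each of the two parts. ∎

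## IV. Applications

**A bistable system.** Let $m=2$. A free three-state fit contains a state of vanishing population, and its likelihood advantage over the true model is unbounded. A floored three-state fit has bounded timescales and a bounded advantage. A floored four-state fit has timescales tending to $(\infty,t_2^*,t_2^*)$. Its limit models all have law $P_*$. Thus its predicted correlation matrices, on which the validation in Ref. [10] is based, converge to the true ones at every fixed lag.

**Testing for an intermediate state.** Let $m\ge2$, so that $m+1<2m$. Compare the floored $(m+1)$-state fit with the best $m$-state fit. By Theorem 2(a), any diverging threshold on the log-likelihood difference, however slowly it grows, makes the probability of a false discovery tend to zero. Transition probabilities need not be bounded below, so arbitrarily metastable alternatives remain available.

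Ref. [10] found a sparsely populated intermediate in a three-state fit of RNA hairpin data. At longer lags it found a very slow process, attributed to instrumental drift. Our asymptotic results do not decide whether either is real. They do show that, for ideal two-state data, overfitting alone does not give a floored three-state fit a diverging timescale.

**Data without memory.** For $m=1$, a single surplus state already reaches the threshold. A floored two-state fit to independent observations therefore has a diverging relaxation time. This makes the classical problem of one against two states exceptional. It is the only comparison of $m$ with $m+1$ states in which the population floor fails to bound the likelihood ratio.

## V. Conclusions

For full-rank reversible HMM data, we have identified two artifacts that surplus hidden states produce. A rare state needs one surplus state. A diverging timescale in a fit with populations above $N^{-\beta}$, $\beta<1/2$, needs $m$ surplus states, and it appears whenever they are available.

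Several questions remain open. For the free estimator with $k\ge2m$, we prove that at least one artifact occurs, but not which. We give no growth rate for the spurious timescale. The results concern global maxima and exact HMM data. They do not cover local maxima of the Baum–Welch iteration, or the error of approximating a projected Markov process by an HMM.

## Appendix A: Proof of the local likelihood bounds

Constants $c,C>0$ and $\rho<1$ may change from line to line. They never depend on $N$ or on a word. The symbol $\asymp$ means equality up to such constants.

Every model in $\Theta_k$ is invariant under time reversal. Since $T^*$ is positive, there is $K$ with

$$K^{-1}P_*(v)P_*(w)\le P_*(vw)\le KP_*(v)P_*(w).\tag{4}$$

If $G$ is an aperiodic faithful class of $\theta^\circ$, then

$$P_{\theta^\circ,g}(w)\asymp P_*(w)\qquad(g\in G).\tag{5}$$

The upper bound holds because $P_*$ is a mixture of these laws with positive weights. For the lower bound, wait a fixed number of steps until every state of $G$ has positive probability. The letters emitted meanwhile cost a fixed power of $\underline\chi$. The same lower bound holds from every state that can reach $G$.

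### A.1 Distinguishable models are rejected

For $L\ge2$, divide $[0,1]$ into $[0,e^{-L^2}]$ and $O(L^3)$ intervals whose endpoints have ratio at most $1+1/L$. This divides $\Theta_k$ into at most $L^C$ cells. If $\theta,\theta'$ share a cell, every product $p$ of at most $3L$ parameter entries satisfies

$$p(\theta)\le e^3p(\theta')+e^{-L^2}.\tag{6}$$

**Lemma 6.** *Let $A_N$ be events with $P_*(A_N)\to1$, and let $U_N\subset\Theta_k$. If $\sup_{\theta\in U_N}P_\theta(A_N)$ decays faster than every power of $N$, then w.h.p. $\ell_N<0$ on $U_N$.*

*Proof.* Take $L=N$ and choose a representative $\theta'\in U_N$ in each cell that meets $U_N$. There are $k^N$ hidden paths, and $P_*(Y)\ge\underline\chi^N$. So for large $N$, (6) shows that $\ell_N(\theta)\ge0$ implies $P_{\theta'}(Y)\ge P_*(Y)/30$. The intersection of this last event with $A_N$ has $P_*$-probability at most $30P_{\theta'}(A_N)$. Sum over the cells. ∎

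**Lemma 7.** *Fix $R<\infty$. For large $N$, $E_*\ell_N(\theta)\le-cN\Delta(\theta)^2$ on $\{t_2\le R\}$. For every $c'>0$, w.h.p. $\ell_N<0$ on $\{t_2\le R,\ \Delta\ge c'N^{-\beta}\}$.*

*Proof.* By compactness, $\|T^j-\mathbf 1\pi^\top\|\le C\rho^j$ uniformly on $\{t_2\le R\}$. Let $n_v$ count the occurrences of $v\in\mathcal V$ in $Y$. Its Doob martingale in the filtration of $(H_t,Y_t)$ has uniformly bounded increments. Azuma's inequality gives

$$E_\theta e^{s(n_v-E_\theta n_v)}\le e^{CNs^2}\qquad(s\in\mathbb R).$$

By the variational inequality for relative entropy,

$$-E_*\ell_N(\theta)\ge s(E_*n_v-E_\theta n_v)-CNs^2.$$

Optimizing over $s$ and $v$ proves the first claim.

For the second, let $A_N$ be the event that $|n_v-E_*n_v|\le\sqrt N\ln N$ for all $v\in\mathcal V$. Then $P_*(A_N)\to1$, while $P_\theta(A_N)\le e^{-cN^{1-2\beta}}$ on the stated set. Apply Lemma 6. ∎

### A.2 The likelihood ratio is bounded near a tame model

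We use complex extension of the filter, as in Han and Marcus [5]. The use of the ideal generated by the $D_w$ comes from singular learning theory [13].

Let $\theta^\circ$ be tame. Split hidden paths at their entrance into $G$ and use (1), (4) and (5). This gives

$$P_{\theta^\circ,i}(w)\asymp P_*(w)\quad\text{for every state }i.\tag{7}$$

For $|w|=r$, let $b_i$ be the law of $H_{r+1}$ given $w$ and $H_1=i$. By (1) and (7), paths still outside $G$ at time $r/2$ have conditional probability $O(\rho^r)$. Within $G$, products of sufficiently many filter matrices are positive, so Birkhoff's contraction theorem applies to the remaining steps. Hence $\|b_i-b_j\|\le C\rho^r$.

The filter update over $w$ is

$$\nu\longmapsto\frac{\sum_i\nu_iP_{\theta^\circ,i}(w)\,b_i}{\sum_i\nu_iP_{\theta^\circ,i}(w)}.$$

By (7), its derivative on the probability simplex is $O(\rho^r)$. Fix $r$ so that this derivative has norm at most $1/4$.

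Now let $\nu$ and $\theta$ be complex, keeping only their normalization constraints. There are finitely many words of length $r$. By continuity, there are a convex complex neighborhood $\Sigma$ of the simplex and a complex neighborhood $\Omega$ of $\theta^\circ$ such that, for $\theta\in\Omega$, all $r$-step updates map $\Sigma$ into itself with Lipschitz constant $1/2$. Choose $\Sigma$, and then $\Omega$, small enough that predictive probabilities on $\Sigma$ have real part at least $\underline\chi/2$, and that the first $r$ filters started from $\pi$ lie in $\Sigma$.

Group any past into blocks of length $r$, counted from its end. We obtain the following property.

**(H)** *The functions $\ln P_\theta(y_t\mid y_1\cdots y_{t-1})$ are holomorphic and uniformly bounded on $\Omega$. They change by at most $C\rho^j$ if letters before time $t-j$ are altered or deleted.*

We use Cartan's division theorem with bounds [4, Sec. II.D]. Given functions $g_1,\dots,g_s$ holomorphic near a point, there are an arbitrarily small closed polydisc $\Omega'$ about that point and a constant $C$ with the following property. If $f$ is holomorphic near $\Omega'$ and its germ lies in the ideal of the $g_j$, then $f=\sum_jh_jg_j$ on $\Omega'$, with $\sup_{\Omega'}|h_j|\le C\sup_{\Omega'}|f|$.

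Apply it to the $D_v$, $v\in\mathcal V$, with $\Omega'\subset\Omega$. Since $D_w(\theta^\circ)=0$, the germ of $\ln(1+D_w/P_*(w))$ is a multiple of $D_w$. With (H), this gives

$$\Big|\ln\frac{P_\theta(w)}{P_*(w)}\Big|\le C|w|\,\Delta(\theta)\quad\text{on }\Omega',\text{ for all }w.\tag{8}$$

The germ of $Z_N=\ell_N-E_*\ell_N$ lies in the same ideal. By (H) and the exponential mixing of $Y$, we have $E_*|Z_N(\theta)|^2\le CN$ on $\Omega$. The mean value inequality for holomorphic functions then gives $E_*\sup_{\Omega'}|Z_N|^2\le CN$. Division yields

$$|Z_N|\le\zeta_N\sqrt N\,\Delta\ \text{ on }\Omega',\qquad E_*\zeta_N^2\le C.$$

Together with Lemma 7, this proves Proposition 4(b).

### A.3 Failure of tameness forces a rare state

**Lemma 8.** *Let $\theta^\circ$ be as in Proposition 4(c). Then $\pi_{\min}\le C\Delta$ on a neighborhood of $\theta^\circ$ in $\Theta_k$.*

This lemma and Lemma 7 prove Proposition 4(c).

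*Proof.* Otherwise there is a sequence $\theta\to\theta^\circ$ with positive populations and $\Delta(\theta)/\pi_{\min}(\theta)\to0$. All limits in this proof are along that sequence, with the word held fixed.

*Step 1: levels.* Pass to a subsequence on which all ratios $\pi_i/\pi_j$ converge in $[0,\infty]$. This orders the states into levels of comparable population. The top level is the closed class $G$ of $\theta^\circ$. Since $T_{ij}\le\pi_j/\pi_i$, every union of top levels is closed under $T^\circ$.

The restriction of $\theta^\circ$ to $G$ is tame, and $\theta^\circ$ itself is not. So there is a union $U$ of top levels, with next level $W$, such that the restriction to $U$ is tame and the restriction to $U\cup W$ is not. Put

$$a(w)=K\,Q^W_{\theta^\circ}(w)/P_*(w).$$

By (4), $a$ is submultiplicative. Under $T^\circ$, a path can pass from $W$ to $U$ but cannot return. A bound $a(w)\le C\rho^{|w|}$ would therefore make the restriction to $U\cup W$ tame. We prove this bound, which gives the contradiction.

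Let $q=\pi(U^c)$. Then $q\to0$, $\Delta(\theta)=o(q)$, and $\pi_i\asymp q$ for $i\in W$.

*Step 2: an upper bound for paths that visit $U^c$.* Let $\theta'$ be the reversible model on $U$ obtained by adding $T(j,U^c)$ to each $T_{jj}$ and normalizing $\pi|_U$. It converges to the tame restriction of $\theta^\circ$.

By reversibility, paths of $\theta'$ that emit $w=y_1\cdots y_r$ and use an added loop have total probability at most

$$\sum_{t<r}\sum_{j\in U}\pi'_j\,T(j,U^c)\,P_{\theta',j}(y_t\cdots y_1)\,P_{\theta',j}(y_{t+1}\cdots y_r).$$

Stationarity gives $\sum_{j\in U}\pi_jT(j,U^c)\le q$. Hence (4) and (7) imply

$$\limsup q^{-1}\big|P_\theta(w,\ H\text{ stays in }U)-P_{\theta'}(w)\big|\le CrP_*(w).$$

Also $P_\theta(w,\ H\text{ visits }U^c)\le rq$. Applying these two bounds to the words in $\mathcal V$ gives $\Delta(\theta')\le Cq$. By (8),

$$\limsup q^{-1}|P_{\theta'}(w)-P_*(w)|\le CrP_*(w).$$

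Finally, (2) gives $P_\theta(w)-P_*(w)=o(q)$. Combining these estimates,

$$\limsup q^{-1}P_\theta(w,\ H\text{ visits }U^c)\le CrP_*(w),\tag{9}$$

with $C$ independent of $w$.

*Step 3: a lower bound for the same paths.* For $1\le s\le t\le r$, let $E_{st}$ be the event that $H\in W$ on $[s,t]$ and $H\in U$ on $[1,r]\setminus[s-k,t+k]$. A path belongs to at most $(k+1)^2$ of these events.

Given $H_s$, the past is a $T$-chain run backward. Under $T^\circ$, every state reaches $G$ within $k$ steps with probability at least $c$. Apply this on both sides of $[s,t]$ and use (4) and (5):

$$\liminf q^{-1}P_\theta(w,E_{st})\ge c\,a(y_s\cdots y_t)\,P_*(w).$$

With (9), every word of length $r$ therefore satisfies

$$\sum_{s\le t}a(y_s\cdots y_t)\le Cr.\tag{10}$$

*Step 4: exponential decay.* Let $n_j$ count the positions $s\le r-j+1$ at which the subwords of lengths $1,\dots,j$ starting at $s$ all have $a>1/e$. By (10), $\sum_jn_j\le Cr$.

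Choose $A\ge1$ with $a(y)\le e^A$ for single letters. The harmonic series diverges, so there is $j_0$, independent of $w$, such that $n_j\le r/(4Aj)$ for some $j\le j_0$.

With this $j$, parse $w$ from the left until fewer than $j$ letters remain. At a position counted by $n_j$, remove one letter. At any other position, remove a piece of length at most $j$ with $a\le1/e$. There are at least $r/(2j)-1$ pieces of the second kind. Submultiplicativity gives

$$\ln a(w)\le-\frac r{2j}+1+A(n_j+j_0)\le-\frac r{4j_0}+C.\qquad∎$$

### A.4 An unfaithful slow class only costs likelihood

We prove Proposition 4(a) and (d). In case (d), the faithful class $G$ of $\theta^\circ$ is unique and aperiodic, because $\theta^\circ$ is not duplicated. In case (a), put $G=\emptyset$. In both cases, the union $B$ of the unfaithful closed classes is nonempty. Set $\epsilon=(1-2\beta)/7$.

*Step 1: long stays outside $G$ are visible.* Under $\theta^\circ$, a path that avoids $G$ is almost surely absorbed in $B$. There its word frequencies converge to those of a law different from $P_*$. Hence

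$$\sum_{|w|=r}\big(P_*(w)\,Q^{G^c}_{\theta^\circ}(w)\big)^{1/2}\to0.$$

Put $Q(w)=\sup_{\theta\in V}Q_\theta^{G^c}(w)$. For one large $r$ and small $V$, the corresponding sum with $Q$ is below $1/(2K)$. By (4) and submultiplicativity, there is $\gamma>0$ with

$$\sum_{|w|=r}\big(P_*(w)Q(w)\big)^{1/2}\le Ce^{-\gamma r}\quad\text{for all }r.\tag{11}$$

We keep this $Q$ fixed when $V$ is shrunk below.

Let $L=\lceil A\ln N\rceil$ with $A\ge6/\gamma$. Take $A$ so large that, uniformly on $V$, the chain stays outside $G\cup B$ for $L$ steps with probability at most $N^{-2}$. Let $A_N$ be the event that every subword $w$ of $Y$ or of its reversal, with $|w|\ge L$, satisfies

$$Q(w)\le e^{-\gamma|w|}P_*(w).$$

By (11) and Markov's inequality, $P_*(A_N)\to1$.

Choose $0<\eta<\min(\gamma/2,\ \epsilon/(2A))$. Shrink $V$ so that on it every entry of $T$ and $\chi$ is at least $e^{-\eta/2}$ times its value at $\theta^\circ$.

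*Step 2: models that visit $B$ often are rejected.* In case (d), let $h_i$ be the probability under $\theta$ of hitting $B$ before $G$ from state $i$. Put

$$\alpha=\max_{g\in G}(Th)_g.$$

Suppose that $\alpha\ge N^{-1+2\epsilon}$, or that we are in case (a). From any state, the chain then hits $B$ within $L+2k+1$ steps with probability at least $cN^{-1+2\epsilon}$. It stays there for $L$ steps with probability at least $e^{-\eta L}\ge N^{-\epsilon/2}$. By (11), the probability of staying while emitting a word with $Q(w)\le P_*(w)$ is $O(N^{-6})$.

Each block of $3L$ steps therefore violates $A_N$ with conditional probability at least $N^{-1+\epsilon}$. It follows that

$$P_\theta(A_N)\le\exp\big(-N^\epsilon/(4L)\big).$$

By Lemma 6, w.h.p. $\ell_N<0$ on all these models. This proves (a).

*Step 3: the remaining models have a bottleneck.* Now let $\alpha<N^{-1+2\epsilon}$ and $\pi_{\min}\ge N^{-\beta}$. Reversibility gives the Dirichlet identity

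$$\tfrac12\sum_{i,j}\pi_iT_{ij}(h_i-h_j)^2=\sum_{g\in G}\pi_g(Th)_g\le\pi(G)\,\alpha.$$

The values of $h$ include 0 and 1, so they have a gap of length at least $1/k$. The states below this gap form a set $S\supset G$ that is disjoint from $B$. The flux out of $S$ satisfies

$$F=\sum_{i\in S}\pi_iT(i,S^c)\le k^2\pi(G)\,\alpha.$$

Populations within $G$ are comparable on $V$. Starting from $g\in G$, the chain therefore leaves $S$ within $L$ steps with probability at most $LF/\pi_g\le CL\alpha$. From a state outside $S$, it returns in one step with probability at most $F/\pi_{\min}\le C\alpha N^\beta$.

*Step 4: given the data, the bottleneck is almost never crossed.* We claim that w.h.p., uniformly over these models,

$$P_\theta(H\text{ visits }S^c\mid Y)=o(N^{-\beta}).\tag{12}$$

First, $P_{\theta,g}(w)\asymp P_{\theta,g'}(w)$ for $g,g'\in G$, uniformly on $V$. To see this, take a hidden path from $g$ of a large fixed length $r_1$. Keep the part from its last visit to $G$ onward and erase its loops, which does not reduce its weight. Then restore the length with an initial path from $g'$ inside $G$, of weight at least $c$. This gives $T^{r_1}(g',j)\ge cT^{r_1}(g,j)$ for every $j$. The first $r_1$ letters cost only a bounded factor.

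An *excursion* is a maximal interval $[s,t]\subset[1,N]$ on which $H\notin G$. Suppose $s>1$, and write $w=Y_s\cdots Y_t$. Let $X_\theta(w)$ be the probability of making this excursion, visiting $S^c$ during it and emitting $w$, given $H_{s-1}=g$, summed over $g\in G$. For $t<N$ this includes the return to $G$. For $t=N$ it does not.

Compare these paths with those that stay in $G$ over the same interval. By (5), the choice of $V$ and the comparison just proved, the posterior probability of such an excursion is at most

$$Ce^{\eta|w|}X_\theta(w)/P_*(w).\tag{13}$$

Excursions with $s=1$ and $t<N$ are handled by time reversal.

On $A_N$, the bound $X_\theta\le kQ$ shows that excursions longer than $L$ contribute $O(N^{-2})$ in total. Paths that never visit $G$ contribute at most $CN^\beta e^{-(\gamma-\eta)N}$.

For excursions of length at most $L$, Step 3 gives

$$E_*\sum_{s,t}\frac{X_\theta(w)}{P_*(w)}\le CNL^2\alpha^2N^\beta+CL\alpha\le CL^2N^{-1+\beta+4\epsilon}.$$

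To make this uniform, group the models by $S$ and by their cell in (6), and choose a representative of each group. There are only $(\ln N)^C$ groups. The remainders in (6) contribute at most $NL\,C^Le^{-L^2}$, which is negligible. By Markov's inequality, w.h.p. the sum is at most $N^{-1+\beta+5\epsilon}$ for all these models at once.

The factor $e^{\eta L}$ in (13) is at most $N^\epsilon$, and $-1+\beta+6\epsilon<-\beta$. This proves (12).

*Step 5: deleting $S^c$ improves the fit.* Let $\theta_S$ be the model on $S$ obtained by adding $T(i,S^c)$ to the diagonal and normalizing $\pi|_S$. It is reversible, has fewer states, and has no smaller $\pi_{\min}$. By (12),

$$\big(1-o(N^{-\beta})\big)P_\theta(Y)\le P_\theta(Y,\ H\text{ stays in }S)\le\pi(S)P_{\theta_S}(Y)\le(1-N^{-\beta})P_{\theta_S}(Y).$$

Thus $P_\theta(Y)<P_{\theta_S}(Y)$, which proves (d). ∎

## Appendix B: Derivation of the diverging likelihood ratios

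### B.1 Many nearly orthogonal scores imply divergence

This device is due to Hartigan [7]. The form used in B.3 is that of Fukumizu [1].

Extend $Y$ to a two-sided stationary process, and write $Y_s^t=Y_s\cdots Y_t$. For a curve of models $\theta(\varepsilon)$, $\varepsilon\downarrow0$, put

$$\xi_t(\varepsilon)=\frac{P_{\theta(\varepsilon)}(Y_t\mid Y_1^{t-1})}{P_*(Y_t\mid Y_1^{t-1})}-1.$$

These are martingale differences under $P_*$. The curve has *score* $\psi_t=\psi(Y_{-\infty}^t)$ if $\xi_t/\varepsilon$ is bounded in $L^2$ and $\|\xi_t/\varepsilon-\psi_t\|_2\to0$ as $\varepsilon\to0$ and $t\to\infty$ jointly.

**Lemma 9.** *Suppose a family of curves contains arbitrarily large finite subfamilies with nonzero scores whose pairwise correlations are at most $1/2$. Evaluate each curve at $\varepsilon=1/(\|\psi\|_2\sqrt N)$. Then, for any $M$ and $\eta>0$, there is a finite subfamily on which $\max\ell_N>M$ with probability at least $1-\eta$ for all large $N$.*

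*Proof.* Fix a finite subfamily. Stationarity and the $L^2$ convergence give $E\max_{t\le N}\xi_t^2\to0$. By the ergodic theorem, $\sum_t\xi_t\xi_t'$ converges in probability to the correlation of the two scores.

These are the hypotheses of the martingale central limit theorem [9]. Hence the sums $\sum_t\xi_t$ converge jointly to standard normal variables $Z_j$ with those correlations. Expanding $\ln(1+\xi_t)$ shows that the values of $\ell_N$ converge jointly to $Z_j-1/2$. By Slepian's inequality, $\max_jZ_j\to\infty$ in probability as the subfamily grows. ∎

### B.2 A second copy of the system gives slow processes

Fix a nonzero vector $f\in\mathbb R^n$ with zero sum, and $0<\lambda<1$. Let $\sigma_t=\pm1$ be a symmetric stationary Markov chain with eigenvalue $\lambda$, independent of the true hidden chain. Let state $(i,\sigma)$ emit $y$ with probability

$$\chi^*_{iy}+\sigma\sqrt\varepsilon\,f(y).$$

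For small $\varepsilon$, this model lies in $\Theta_{2m}$ and has populations $\pi_i^*/2$.

At $\varepsilon=0$ the model is tame, and its law is even in $\sqrt\varepsilon$. By (H) and Cauchy's estimates,

$$\xi_t=\varepsilon\tilde\psi_t^\lambda+O(\varepsilon^2)$$

uniformly in $t$. Here $\tilde\psi^\lambda_t$ is bounded and depends exponentially little on the distant past, with constants depending on $\lambda$. So the curve has a score $\psi^\lambda$.

Put $\varphi_t=f(Y_t)/\chi^*_{H_tY_t}$. Differentiating the likelihood ratio at $\varepsilon=0$ gives

$$S_N^\lambda:=\sum_{t\le N}\tilde\psi_t^\lambda=\sum_{s<t\le N}\lambda^{t-s}E_*[\varphi_s\varphi_t\mid Y_1^N].$$

By orthogonality of martingale differences, $N^{-1}E_*[S_N^\lambda S_N^{\lambda'}]\to\langle\psi^\lambda,\psi^{\lambda'}\rangle$.

*Inner products stay bounded.* We have $|S_j^\lambda|\le Cj^2$ uniformly in $\lambda$. If $\Phi$ depends on $j$ consecutive observations, stationarity therefore gives

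$$|E_*[S_N^\lambda\Phi]|=\big|\partial_\varepsilon E_{\theta(\varepsilon)}\Phi\,|_{\varepsilon=0}\big|\le Cj^2\|\Phi\|_\infty.$$

Each $\tilde\psi_t^{\lambda'}$ is a telescoping sum of such functions, with norms decaying exponentially in $j$. Hence $|\langle\psi^\lambda,\psi^{\lambda'}\rangle|\le C(\lambda')$ for all $\lambda$.

*Norms diverge.* Choose $g$ with $E_*g(Y_1)=0$ and $\sum_yg(y)f(y)=1$. For an integer $b$, set

$$\Phi_N=\sum_{s<t\le N,\ t-s\le b}g(Y_s)g(Y_t).$$

For $s<t$,

$$E_{\theta(\varepsilon)}[g(Y_s)g(Y_t)]=E_*[g(Y_s)g(Y_t)]+\varepsilon\lambda^{t-s}.$$

The covariances and fourth cumulants of $g(Y_t)$ are absolutely summable, so $\operatorname{Var}_*\Phi_N\le CNb$. Applying the Cauchy–Schwarz inequality to $\operatorname{Cov}_*(S_N^\lambda,\Phi_N)$ gives

$$\|\psi^\lambda\|_2^2\ge\frac1{Cb}\Big(\sum_{j=1}^b\lambda^j\Big)^2.$$

Since $b$ is arbitrary, $\|\psi^\lambda\|_2\to\infty$ as $\lambda\uparrow1$.

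We can therefore choose successive values of $\lambda$ whose scores have pairwise correlations at most $1/2$. Lemma 9 and cloning prove Proposition 5(a). ∎

### B.3 One additional state gives rare excursions

Because $n>m$, there is an output distribution $\omega\ge\underline\chi$ outside the span of the rows of $\chi^*$. Add a state $0$ with this output distribution, and set

$$T_{ij}=(1-\varepsilon)T^*_{ij},\qquad T_{i0}=\varepsilon,\qquad T_{00}=\lambda,\qquad T_{0j}=(1-\lambda)\pi_j^*.$$

The model is reversible, with $\pi_0=\varepsilon/(\varepsilon+1-\lambda)$. Its nontrivial eigenvalues are $\lambda-\varepsilon$ and $(1-\varepsilon)\lambda_j^*$, $j\ge2$. Given the times spent in state 0, the remaining segments of $Y$ are independent with law $P_*$.

Write $\omega(w)=\prod_t\omega(y_t)$, and let

$$d_r=\sum_{|w|=r}\frac{\omega(w)^2}{P_*(w)}.$$

By (4), $d_{r+r'}\asymp d_rd_{r'}$, so $d_r\asymp\Lambda^r$ for some $\Lambda$. The product law of $\omega$ and $P_*$ are distinct ergodic laws, hence mutually singular. Thus $d_r$ is unbounded and $\Lambda>1$.

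For $0<\lambda<\lambda_c:=\Lambda^{-1/2}$, the series

$$X_t^\lambda=\sum_{r\ge0}\lambda^r\,\frac{\omega(Y_{t-r}^{t-1})}{P_*(Y_{t-r}^{t-1})}$$

converges absolutely in $L^2$. Moreover,

$$E_*X_t^\lambda\le\frac1{1-\lambda_c},\qquad\|X_t^\lambda\|_2^2\ge\sum_r\lambda^{2r}d_r\to\infty\quad(\lambda\uparrow\lambda_c).\tag{14}$$

*Existence of the score.* Given $Y_1^{t-1}$, let $p_{su}$ be the probability that the latest stay in state 0 up to time $t$ occupies exactly $[s,u]$. The model's predictive probability of $y$, minus $P_*(y\mid Y_1^{t-1})$, equals

$$\sum_{s\le t}p_{st}\big[\omega(y)-P_*(y\mid Y_1^{t-1})\big]+\sum_{s\le u<t}p_{su}\big[P_*(y\mid Y_{u+1}^{t-1})-P_*(y\mid Y_1^{t-1})\big].\tag{15}$$

The last bracket is $O(\rho^{t-u})$.

Fix $\lambda<\lambda'<\lambda_c$. Compare the paths counted by $p_{su}$ with paths that agree with them before $s$ and then avoid state 0. For small $\varepsilon$, (4) and (5) give

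$$p_{su}\le C\varepsilon\,(\lambda')^{u-s}\,\frac{\omega(Y_s^{u-1})}{P_*(Y_s^{u-1})},\qquad\frac{|\xi_t|}\varepsilon\le C\sum_{u\le t}\rho^{t-u}X_u^{\lambda'}.\tag{16}$$

Here $C$ and $\rho$ do not depend on $\lambda$ or $\lambda'$.

In particular, the filter probability of state 0 and the predictive error tend to zero in probability. Fix $t-s$ and $t-u$, and let $\varepsilon\to0$ and $t\to\infty$. By Bayes' formula, $p_{su}/\varepsilon$ differs by $o_P(1)$ from

$$\frac{\lambda^{t-s}\,\omega(Y_s^{t-1})}{P_*(Y_s^{t-1}\mid Y_{-\infty}^{s-1})}\quad(u=t),\qquad\frac{(1-\lambda)\lambda^{u-s}\,\omega(Y_s^u)\,P_*(Y_{u+1}^{t-1})}{P_*(Y_s^{t-1}\mid Y_{-\infty}^{s-1})}\quad(u<t).$$

By (16), the terms of (15), divided by $\varepsilon$, have bounds that are summable in $L^2$. Dominated convergence shows that the curve has a score $\psi^\lambda$.

*Near orthogonality.* By (14) and (16), $\|\psi^\lambda\|_1$ is bounded uniformly in $\lambda<\lambda_c$.

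As a function of $y$, the limit of (15) divided by $\varepsilon$ is $x_t\omega$ plus a vector in the row span of $\chi^*$, where $x_t\ge cX_t^\lambda$. Since $\omega$ has positive distance from that span,

$$\|\psi^\lambda\|_2\ge c\|X_t^\lambda\|_2\to\infty\qquad(\lambda\uparrow\lambda_c).$$

The normalized scores therefore tend to zero in $L^1$, and hence weakly in $L^2$. We can again choose arbitrarily many with pairwise correlations at most $1/2$.

In each finite subfamily used in Lemma 9, $\pi_0$ is of order $N^{-1/2}$. All nontrivial eigenvalues have modulus at most $\max(\lambda_c,|\lambda_2^*|)<1$, where $\lambda_2^*=0$ if $m=1$. Lemma 9 and cloning prove Proposition 5(b). ∎
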